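# Strongly Factor-Revealing LPs: A General Construction and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahdian and Yan [7] showed that the ranking algorithm is 0.696-competitive under random arrivals. They did so by replacing an infinite family of linear programs (LPs) with a *strongly factor-revealing* family, any one member of which gives a valid bound. They found the replacement by hand, and doubted that a general theorem underlies the method. We prove such a theorem, and show that two of its hypotheses cannot be removed.

The theorem concerns *order-invariant* families. These have bounded variables, and their constraints may compare indices and take weighted averages over them, but may not shift them. For every such family we mechanically construct two LPs of size polynomial in $m$ that bound its asymptotic value from below and from above. If the averaged constraints can be satisfied with constant slack, the two bounds are $O(1/m)$ apart. In contrast, if we allow index shifts or drop the slack condition, there is a fixed family whose values decrease to an uncomputable number. No computable strongly factor-revealing family converges to that number.

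**Categories and Subject Descriptors:** G.1.6 [Optimization]: Linear programming

**General Terms:** Algorithms, Theory

**Keywords:** factor-revealing LP, online matching, Ramsey theory, computability

## 1. INTRODUCTION

Many analyses of online and approximation algorithms end in a family of linear programs $LP(1), LP(2), \ldots$ whose limiting value bounds the performance of the algorithm. Such *factor-revealing* LPs were introduced for facility location by Jain et al. [5]. A solver can evaluate $LP(50)$, but this typically errs in the wrong direction, since larger instances may be worse.

Mahdian and Yan [7] met this difficulty when analyzing the ranking algorithm of Karp, Vazirani, and Vazirani [6] under random arrivals. They weakened their constraints until every large solution could be projected onto a small one, so that solving a single small LP became a proof. The right weakening took problem-specific insight and experiments. They describe the method as a heuristic, best suited to families whose optimal solutions converge to a continuous surface.

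This leaves two questions. Can the weakened LPs be written down mechanically? Do their values converge to the limit of the original family? We give a positive answer for a natural class of families and a negative answer in general.

- **A general construction (Theorem 3.4).** Consider an order-invariant family, as defined in Section 2: the variables are bounded and indices are never shifted. We construct LPs of polynomial size such that, for every $m$,
$$LP^-(m)\le \liminf_n LP(n)\le\limsup_n LP(n)\le LP^+(m).$$
If the averaged constraints have constant slack, the gap is $O(1/m)$. For any fixed family of this kind, the limit therefore exists and can be certified to within $\varepsilon$ in time polynomial in $1/\varepsilon$.
- **No construction for all families (Theorems 4.2 and 4.3, Corollary 4.4).** Without slack the limit can be uncomputable, even when the values are monotone and the optimal solutions converge uniformly. It can also be uncomputable when index shifts are allowed and there are no averaged constraints at all.

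Section 5 applies the construction to the facility location program of [5] and to its squared metric version, whose variables are not bounded a priori.

We do not improve the competitive ratio of the ranking algorithm. Moreover, the family polyLP of [7] contains index shifts and a tight averaged equality, so Theorem 3.4 does not cover it. Our negative results say nothing about the limit of that particular family. They show that no general construction can handle all families having either of these two features.

**Our Technique.**
The projection in [7] cuts the index range into $m$ cells and averages over each cell. With several indices this can fail, because three random points of a cell, listed in order, give pairs with different distributions. We instead average over random tuples whose subtuples all have nearly the same distribution, and whose single entries are nearly uniform. Such tuples exist by Ramsey's theorem. In the limit, this projection preserves every pointwise constraint *exactly*. That is essential, since constraints such as monotonicity cannot hold with constant slack.

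**Related Work.**
Fernandes et al. [3] derive certifying programs systematically for facility location. They prove convergence for a metric program and leave the squared metric case open. Chan et al. [1] pass to continuous LPs to analyze ranking on general graphs. Xu [12] transfers solutions between resolutions in gain-sharing problems, and notes that other families need their own refinement and coarsening maps. Peng and Tang [9, 10] use discretized programs for ranking with random arrivals, and obtain the ratio 0.698.

Our tools have precedents. Ramsey's theorem was used to obtain order invariance by Moran, Snir, and Manber [8]. Distributions with indistinguishable subtuples, as in Lemma 3.2, appear in the work of Gravin, Sun, and Tang [4] on ordinal online problems. Section 4 uses the standard simulation of circuits by LPs [2] and Specker's monotone sequences [11].

## 2. PRELIMINARIES

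**Setting.**
All programs are minimization programs unless stated otherwise. We use the same symbol for a program and its value, which is $+\infty$ if the program is infeasible.

Padding an instance usually shows that the ratio of an algorithm is at least $\inf_{n\in I}LP(n)$ for every infinite set $I$, as in [7, Lemma 3.5]. Any lower bound on $\liminf_n LP(n)$ is then a lower bound on the ratio. We therefore call a second family *strongly factor-revealing* for $LP$ if each of its values is at most $\liminf_n LP(n)$.

**Order-Invariant Families.**
Fix a rational $B\ge1$ and finitely many variable names, each with an arity. For a name $x$ of arity $r\ge0$, the program $LP(n)$ has a variable $x(i)\in[0,B]$ for each $i\in[n]^r$.

An *atom* in a tuple of indices is either the constant 1 or a variable whose arguments are taken from that tuple, possibly with repetition. An *order condition* is a Boolean combination of the comparisons $<$ and $=$ between indices. An *average* with free indices $i\in[n]^p$ is a finite sum $F_n(x;i)$ of terms
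$$\frac1{n^q}\sum_{j\in[n]^q}\mathbf 1[O(i,j)]\; w(i/n,\,j/n)\;X(i,j). \tag{1}$$
Here $q\ge0$, $O$ is an order condition, $w$ is a polynomial with rational coefficients, and $X$ is an atom. All four may vary from term to term.

DEFINITION 2.1. *A family is* order-invariant *if its objective $G_n(x)$ is an average with no free index, and it has finitely many constraints of the following two kinds, whose descriptions do not depend on $n$.*

- Pointwise: *for all $i\in[n]^p$ satisfying an order condition, a vector of atoms $(X_1(i),\ldots,X_s(i))$ lies in a fixed rational polyhedron $Q$.*
- Averaged: *for all $i\in[n]^p$ satisfying an order condition, $F_n(x;i)\ge0$.*

The proofs in Section 3 use only that $Q$ is closed and convex. With such sets $Q$ they yield convex programs instead of LPs.

We associate two constants with a family. The integer $k\ge1$ bounds every arity, every $p$, and every $p+q$. The rational $K$ bounds, for every average including the objective, $B$ times the sum over its terms of $\|w\|_\infty+\mathrm{Lip}(w)$. Both quantities are taken on the unit cube with the maximum norm.

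**Slack.**
Call an assignment *admissible* if it takes values in $[0,B]$ and satisfies the pointwise constraints. The family has *slack* $\delta$ if, for infinitely many $n$, some admissible assignment satisfies $F_n(x;i)\ge\delta$ in every averaged constraint. No slack is asked of the pointwise constraints.

For instance, the introductory example of [7] minimizes $\frac1n\sum_t x_t$ subject to
$$x_t+\frac1n\sum_{s<t}x_s\ge1\quad\forall t,\qquad\qquad x_s\ge x_t\quad\forall s<t.$$
Taking $B=2$ does not change its value. The family is then order-invariant, and $x\equiv2$ shows that it has slack 1.

## 3. DERIVING STRONGLY FACTOR-REVEALING LPS

### 3.1 An Illustrative Example

Let $B=1$, and minimize $-z$ subject to
$$2x(i,l)-x(i,j)-x(j,l)\ge z\qquad\forall\, i<j<l .$$
For $n\ge4$, the assignment $x(i,j)=\log(j-i)/\log n$ for $i<j$ is feasible with $z=2/\log_2n$. So $LP(n)\le-0.1$ even for $n=2^{20}$.

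The limit is nevertheless 0. Suppose that a random triple $i<j<l$ had the same distribution on each of its three pairs. Taking expectations would give $z\le0$. We will show that this can be arranged up to a vanishing error. The example also shows that the original family may converge far more slowly than the one we construct.

### 3.2 The New LPs

Fix $m$. The *cell* of $i\in[n]$ is $\lceil mi/n\rceil$. Let $I_c$ be the set of indices in cell $c$.

Let $P=[m]\times[k]$, ordered lexicographically, and give the element $(c,t)$ the cell $c$. Two tuples of equal length, each over $[n]$ or over $P$, are *equivalent* if corresponding entries have the same cell and corresponding pairs of entries compare in the same way. Every tuple over $[n]$ of length at most $k$ is equivalent to a tuple over $P$.

The new programs have a variable $\hat x(a)\in[0,B]$ for each name $x$ and each tuple $a$ over $P$ of the right arity. Equivalent tuples share one variable. We impose the pointwise constraints unchanged, with indices ranging over $P$. Again, we call $\hat x$ admissible if it satisfies these conditions.

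For $a\in P^p$, call $b\in[m]^q$ *separated from $a$* if its entries are distinct and none of them is the cell of an entry of $a$. We identify $c\in[m]$ with $(c,1)\in P$. Define $\hat F(\hat x;a)$ by replacing each term (1) with
$$\frac1{m^q}\sum_{b\text{ separated from }a}\mathbf 1[O(a,b)]\; w\big(\mathrm{cell}(a)/m,\,b/m\big)\;\hat X(a,b). \tag{2}$$
Define $\hat G$ in the same way, and set
$$\varepsilon_m=K(k^2+2)/m .$$
The two programs, both over admissible $\hat x$, are
$$LP^-(m):\quad \text{minimize }\hat G(\hat x)-\varepsilon_m\quad\text{subject to }\hat F(\hat x;a)\ge-\varepsilon_m,$$
$$LP^+(m):\quad \text{minimize }\hat G(\hat x)+\varepsilon_m\quad\text{subject to }\hat F(\hat x;a)\ge\varepsilon_m .$$
Each constraint is imposed for all $a$ satisfying the order condition of the original constraint. Both programs have $O(m^k)$ variables and constraints.

### 3.3 Lifting Solutions

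In Sections 3.3 and 3.4 the family and $m$ are fixed, and $o(1)$ refers to $n\to\infty$.

LEMMA 3.1. *Let $\hat x$ be admissible, and put $x(i)=\hat x(a)$ whenever $i$ is equivalent to $a$. Then $x$ is admissible. For all large $n$, every average $F$, and all equivalent $i$ and $a$,*
$$|F_n(x;i)-\hat F(\hat x;a)|\le\varepsilon_m .$$

PROOF. Equivalent tuples satisfy the same order conditions, and their corresponding subtuples are equivalent. Hence $x$ is admissible.

View a term (1) as an expectation over a uniform $j\in[n]^q$, and let $b$ be the vector of cells of $j$. Each value of $b$ has probability $m^{-q}+o(1)$. By a union bound, $b$ fails to be separated from $a$ with probability at most $k^2/m+o(1)$.

If $b$ is separated, then $(i,j)$ is equivalent to $(a,b)$. The order condition and the atom then agree with those in (2), and the argument of $w$ moves by at most $1/m$. Summing over the terms, the total error is at most $K(k^2+1)/m+o(1)$, which is below $\varepsilon_m$ for large $n$. □

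### 3.4 Projecting Solutions

For an increasing tuple $\sigma=(\sigma_1,\ldots,\sigma_k)$ and $T\subseteq[k]$, let $\sigma_T$ be the subtuple at the positions in $T$. Distances between distributions are in total variation.

LEMMA 3.2. *For every $k$ and $\eta>0$, there are an integer $N$ and a random increasing $k$-tuple $\sigma$ over $[N]$ such that $\sigma_T$ and $\sigma_{T'}$ are within distance $\eta$ whenever $|T|=|T'|$.*

PROOF. Consider a zero-sum game. The minimizer chooses $\sigma$. For each ordered pair $(T,T')$ of nonempty sets of equal size, the maximizer chooses a function $\phi_{T,T'}$ from the $|T|$-subsets of $[N]$ to $[0,1]$. The payoff is
$$\sum_{T,T'}\big(\phi_{T,T'}(\sigma_T)-\phi_{T,T'}(\sigma_{T'})\big).$$
Against a random $\sigma$, the best expected payoff is the sum of the distances in question.

Fix the functions $\phi$. For each $r\le k$, color every $r$-subset of $[N]$ with the values on it of all the functions having $|T|=r$, rounded down to multiples of $\eta4^{-k}$. The number of colors does not depend on $N$ or $\phi$.

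Apply Ramsey's theorem once for each $r$. For large enough $N$, some $k$-subset $\sigma$ has all its $r$-subsets colored alike, for every $r$. There are at most $4^k$ pairs $(T,T')$, so this $\sigma$ has payoff at most $\eta$.

The expected payoff is bilinear in $\phi$ and the distribution of $\sigma$, and both range over compact convex sets. By the minimax theorem, a single distribution has expected payoff at most $\eta$ against every $\phi$. □

LEMMA 3.3. *Suppose that, for $n$ in an infinite set, $x^n$ is admissible and satisfies $F_n(x^n;i)\ge\delta$ in every averaged constraint. Suppose also that $G_n(x^n)\to v$. Then some admissible $\hat x$ satisfies $\hat G(\hat x)\le v+\varepsilon_m$ and $\hat F(\hat x;a)\ge\delta-\varepsilon_m$ in every averaged constraint.*

PROOF. Let $\eta=\eta_n$ tend to zero slowly enough that Lemma 3.2 gives $N=o(n)$. Independently for each cell $c$, draw a tuple $\sigma^c$ from that lemma, and an independent uniform integer $o_c$ from $[\min I_c-1,\ \max I_c-N]$. Define a random map
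$$S:P\to[n],\qquad S(c,t)=o_c+\sigma^c_t,$$
and apply it to tuples entry by entry. It has four properties.

1. It preserves order and cells.
2. Its restrictions to different cells are independent.
3. Each $S(c,t)$ is within distance $o(1)$ of the uniform distribution on $I_c$. Indeed, given $\sigma^c$, it is uniform on all but $N-1$ elements of $I_c$.
4. If $a$ and $a'$ are equivalent tuples of length at most $k$, then $S(a)$ and $S(a')$ are within distance $k\eta$. Indeed, in each cell they read equally many entries of $\sigma^c$ in the same pattern, and adding the independent offset cannot increase the distance.

Choose a representative $a^0$ of each equivalence class, and put $\hat x^n(a)=\mathrm E[x^n(S(a^0))]$. By property 4, for every atom $X$,
$$\hat X^n(a)=\mathrm E[X^n(S(a))]+o(1). \tag{3}$$
The vectors $\hat x^n$ lie in a fixed compact box. Let $\hat x$ be a limit point.

*Pointwise constraints.* Let $a$ satisfy the order condition of such a constraint. By property 1, $S(a)$ always satisfies it too. So the vector of atoms of $x^n$ at $S(a)$ lies in $Q$, and by convexity so does its expectation. By (3) and the closedness of $Q$, the constraint holds for $\hat x$.

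*Averages.* We compare $\mathrm E[F_n(x^n;S(a))]$ with $\hat F(\hat x^n;a)$ term by term. Let $j$ be uniform in $[n]^q$ and independent of $S$, and condition on its vector of cells $b$. As in Lemma 3.1, the values of $b$ that are not separated from $a$ have total probability at most $k^2/m+o(1)$.

For separated $b$, the entries of $j$ are independent and uniform in distinct cells, none of which is used by $a$. By properties 2 and 3, the pair $(S(a),j)$ is within distance $o(1)$ of $S(a,b)$. By (3), the conditional expectation of the atom is therefore $\hat X^n(a,b)+o(1)$. The order condition equals $O(a,b)$, and the argument of $w$ is within $1/m$ of its argument in (2). Hence
$$\big|\mathrm E[F_n(x^n;S(a))]-\hat F(\hat x^n;a)\big|\le K(k^2+1)/m+o(1).$$
In an averaged constraint, the expectation on the left is at least $\delta$. For the objective it equals $G_n(x^n)$. Passing to the limit proves the lemma. □

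### 3.5 Putting Everything Together

THEOREM 3.4. *For every order-invariant family and every $m$,*
$$LP^-(m)\le\liminf_n LP(n)\le\limsup_n LP(n)\le LP^+(m).$$
*In particular, $LP^-$ is strongly factor-revealing. If the family has slack $\delta>0$ and $2\varepsilon_m\le\delta$, then both programs are feasible and*
$$LP^+(m)-LP^-(m)\le 2\varepsilon_m\,(1+K/\delta).$$

PROOF. The first inequality is trivial if the lower limit is infinite. Otherwise, apply Lemma 3.3 with $\delta=0$ to optimal solutions along a subsequence attaining it.

For the last inequality of the chain, Lemma 3.1 lifts any feasible solution of $LP^+(m)$ to a feasible solution of $LP(n)$, for all large $n$. The lifted solution has objective at most $\hat G+\varepsilon_m$.

Now suppose that the family has slack $\delta>0$. The objective is bounded, so Lemma 3.3 applies along a subsequence. It gives an admissible $\hat x^\circ$ with $\hat F(\hat x^\circ;a)\ge\delta-\varepsilon_m$ in every averaged constraint. In particular $LP^-(m)$ is feasible.

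Let $\hat x$ be optimal for $LP^-(m)$, let $\theta=2\varepsilon_m/\delta\le1$, and put $\hat y=(1-\theta)\hat x+\theta\hat x^\circ$. Then $\hat y$ is admissible, and
$$\hat F(\hat y;a)\ge-(1-\theta)\varepsilon_m+\theta(\delta-\varepsilon_m)=\varepsilon_m .$$
So $\hat y$ is feasible for $LP^+(m)$. Finally, $\hat G(\hat y)-\hat G(\hat x)\le\theta K$, which gives the stated gap. □

Only one borderline case is left. Let $\delta^*$ be the supremum of the real numbers $\delta$ for which the family has slack $\delta$. If $\delta^*>0$, both bounds converge to $\lim_n LP(n)$. If $\delta^*<0$, then $LP^-(m)$ is infeasible for all large $m$, because lifting a feasible solution would give slack $-2\varepsilon_m$. The next section shows that the case $\delta^*=0$ is a real obstacle.

## 4. LIMITS OF THE TECHNIQUE

### 4.1 Simulating a Machine

Let $T$ be a deterministic Turing machine that runs forever on an initially blank one-way tape. The tape has an additional output track of bits, which start at 0 and can only change to 1. Let $h_j(n)$ be the $j$th output bit after $n-1$ steps.

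LEMMA 4.1. *From $T$ one can compute an order-invariant family, with $B=1$ and all arities at most 2, such that*
$$LP(n)=1-\sum_j2^{-j}h_j(n).$$
*The optimal solution is unique, and all its indexed variables are at most $1/n$.*

PROOF. We use a scalar variable $u$ as a unit. The averaged equality $u=\frac1n\sum_j\mathbf 1[j=i]$ forces $u=1/n$.

*Shifts.* For a name $x$ of arity 2, introduce a name $x'$ and the averaged equalities
$$\frac1n\sum_{s\le t}x'(s,j)=\frac1n\sum_{s<t}x(s,j)\qquad\forall\,t,j .$$
They force $x'(1,j)=0$, and $x'(t,j)=x(t-1,j)$ for $t>1$. Reversing the comparisons shifts in the other direction, and the second index is treated in the same way. We may therefore use shifted variables, with the value 0 outside $[n]^2$.

Introduce $e(t,j)=u$ for all $t,j\in[n]$. Then $u-e(t-1,j)$ and $u-e(t,j-1)$ equal $u$ times the indicators of $t=1$ and of $j=1$, respectively.

*Gates.* Represent false by 0 and true by $u$. The negation of $a$ is $u-a$. For $a,b\in\{0,u\}$, the pointwise constraints
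$$0\le g,\qquad g\le a,\qquad g\le b,\qquad g\ge a+b-u$$
force $g$ to be the conjunction of $a$ and $b$. With one name per gate, we can thus evaluate any fixed Boolean circuit at every position $(t,j)$.

*The computation.* Encode the content of tape square $j$ after $t-1$ steps by a fixed number of bits. The content includes the output bit, and the state if the head is there. Encode an unused square by zeros.

The head is at a position at most $t$, so the first $n$ configurations fit in $[n]^2$. The bits at $(t,j)$ are a fixed Boolean function of the bits at $(t-1,j-1)$, $(t-1,j)$ and $(t-1,j+1)$, and of the two indicators above. Impose this function using gates. By induction on $t$, the constraints have a unique solution, and it describes the computation. In particular, the variable $o$ for the output bit satisfies $o(t,j)=u\,h_j(t)$.

*Reading the output.* Impose $2v(t,j)=o(t,j)+v(t,j+1)$. This forces $v(n,1)=u\sum_j2^{-j}h_j(n)$. For a scalar $y$, require
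$$y\ge u-v(t,j)-e(t,j-1)-e(t+1,j)\qquad\forall\,t,j .$$
The right side is nonpositive except at $(n,1)$, where it equals $u-v(n,1)$. Finally, minimize a scalar $z$ subject to $\frac1n\sum_j\mathbf 1[j=i]\,z\ge y$. The unique optimum has $y=u-v(n,1)$ and $z=ny$. □

### 4.2 Uncomputable Limits

THEOREM 4.2. *There is a fixed order-invariant family, with arities at most 2, whose values are nonincreasing and converge to an uncomputable number $\rho$. Its optimal solutions converge uniformly to constant functions. No algorithm can list rational lower bounds on $\rho$ with supremum $\rho$. In particular, no computable strongly factor-revealing family converges to $\rho$.*

PROOF. Let $T$ simulate all machines in a dovetailed fashion, and set output bit $j$ when the $j$th machine halts. By Lemma 4.1, the values decrease to
$$\rho=1-\sum_{j:\ \text{machine } j\text{ halts}}2^{-j}.$$
The indexed variables and the scalars $u,y$ tend to 0, and $z$ tends to $\rho$.

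The halting set is infinite and has an infinite complement, so it is determined by the unique binary expansion of $1-\rho$. Hence $\rho$ is uncomputable. The values $LP(n)$ are computable upper bounds converging to $\rho$. Computable lower bounds with supremum $\rho$ would therefore let us compute $\rho$ to any precision. □

A general method cannot even be guaranteed to find a positive bound.

THEOREM 4.3. *Consider any algorithm that takes an order-invariant family and lists valid rational lower bounds on $\liminf_n LP(n)$. There is a family with $LP(n)=1$ for all $n$ on which it never lists a positive number.*

PROOF. Given a machine $M$, let $T$ simulate $M$ and, if $M$ halts, set all output bits one after another. The family of Lemma 4.1 has $LP(n)=1$ for all $n$ if $M$ does not halt, and has limit 0 otherwise. If the theorem failed, the algorithm would list a positive number exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable, which is false. □

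COROLLARY 4.4. *Suppose that atoms may shift indices by $\pm1$, with the value 0 out of range. Then, even among families with no averaged constraints, there is a fixed family whose values decrease to an uncomputable number, and the conclusion of Theorem 4.3 holds.*

PROOF. In the construction of Lemma 4.1, take $u=1$, use shifts directly, and minimize $y$. No averaged constraints remain, and the values $LP(n)$ are unchanged. □

## 5. AN APPLICATION TO FACILITY LOCATION

Fix a rational $\gamma>1$ and $\kappa\in\{1,2\}$. Let $Z(n)$ be the supremum of $\frac1n\sum_i\alpha_i-\gamma f$ over nonnegative variables satisfying $\frac1n\sum_id_i\le1$ and
$$\alpha_j\le\alpha_i\quad\forall j<i,\qquad\qquad r_{j,i}\ge r_{j,l}\quad\forall j<i<l, \tag{4}$$
$$\alpha_i^{1/\kappa}\le r_{j,i}^{1/\kappa}+d_i^{1/\kappa}+d_j^{1/\kappa}\qquad\forall j<i, \tag{5}$$
$$\frac1n\Big(\sum_{j<i}(r_{j,i}-d_j)^++\sum_{j\ge i}(\alpha_i-d_j)^+\Big)\le f\qquad\forall i. \tag{6}$$
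For $\kappa=1$, this is the trade-off program of Jain et al. [5], normalized. For $\kappa=2$, it is the analogue for squared metrics, the setting of [3].

COROLLARY 5.1. *For fixed $\gamma>1$ and $\kappa\in\{1,2\}$, the sequence $Z(n)$ converges. For every $\varepsilon>0$, an explicit convex program of size polynomial in $1/\varepsilon$ has a value between $\lim_nZ(n)$ and $\lim_nZ(n)+\varepsilon$. For $\kappa=1$, it is an LP.*

PROOF. Let $Z_B(n)$ be the value when all variables are restricted to $[0,B+1]$. Appendix A gives an explicit constant $C=C(\gamma)$ such that, for all $B\ge C^2$ and all $n$,
$$Z_B(n)\le Z(n)\le Z_B(n)+C/\sqrt B. \tag{7}$$

Replace the positive parts in (6) by auxiliary variables with pointwise lower bounds, and negate the objective. Constraints (4) and (5) are pointwise. For $\kappa=2$, constraint (5) is convex, because $(\sqrt r+\sqrt d+\sqrt{d'})^2$ is concave.

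The bounded family is thus order-invariant, with convex sets $Q$ allowed, and it has $k=3$ and $K=O(B)$. Setting $f=1$ and all other variables to zero gives slack 1. By Theorem 3.4, $Z_B(n)$ converges, and $-LP^-(m)$ exceeds its limit by an amount between 0 and $O(B^2/m)$.

Since (7) is uniform in $n$, the sequence $Z(n)$ converges too. Take $B=\Theta(\varepsilon^{-2})$ and $m=\Theta(\varepsilon^{-5})$, and use the value $-LP^-(m)+C/\sqrt B$. □

We do not know whether the limit of the polyLP family of [7] is computable, or whether it equals the competitive ratio of the ranking algorithm.

## APPENDIX

## A. BOUNDING THE VARIABLES

We prove (7). Its first inequality is immediate. The zero solution is feasible, so for the second it suffices to consider a feasible solution with nonnegative objective.

Constraint (6), together with $\frac1n\sum_j d_j\le1$, gives
$$\frac1n\Big(\sum_{j<i}r_{j,i}+\sum_{j\ge i}\alpha_i\Big)\le f+1. \tag{8}$$
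For either value of $\kappa$, constraint (5) implies $\alpha_i\le(\sqrt{r_{j,i}}+\sqrt{d_i}+\sqrt{d_j})^2$. By Cauchy–Schwarz, for all $\eta,s>0$ and $j<i$,
$$\alpha_i\le(1+\eta)r_{j,i}+2(1+1/\eta)(d_i+d_j), \tag{9}$$
$$\alpha_i\le(1+s)d_i+2(1+1/s)(r_{j,i}+d_j). \tag{10}$$
Both inequalities hold trivially for $j\ge i$ if we replace $r_{j,i}$ by $\alpha_i$.

**Bounding $f$.**
Average (9) over $j$ using (8), and then over $i$. This gives
$$\frac1n\sum_i\alpha_i\le(1+\eta)(f+1)+4(1+1/\eta).$$
Take $\eta=(\gamma-1)/2$. Since the objective is nonnegative, $f\le f_0:=(1+1/\eta)(1+4/\eta)$.

**Bounding the tail of $\alpha$.**
Put $C_1=4(f_0+2)$ and $C=1+4C_1$. Let $B\ge C^2$ and $s=B^{-1/2}$. Averaging (10) over $j$ gives
$$\alpha_i\le(1+s)d_i+C_1\sqrt B .$$
If $\alpha_i>B$, then $d_i\ge B/4$, because $s\le1$ and $C_1\sqrt B\le B/2$. In that case $\alpha_i-d_i\le Cd_i/\sqrt B$. Writing $D=\frac1n\sum_i(d_i-B)^+\le1$, we obtain
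$$\frac1n\sum_i(\alpha_i-B)^+\le D+C/\sqrt B. \tag{11}$$

**Truncating.**
Replace the value $t$ of each variable $\alpha_i$, $d_i$ and $r_{j,i}$ by $\min(t,B)+D$, and keep $f$. All variables now lie in $[0,B+1]$, and the average of the $d_i$ is unchanged.

The map $t\mapsto\min(t,B)+D$ is nondecreasing and 1-Lipschitz, so (4) and (6) are preserved. Taking minima with $B$ preserves (5). Adding $D$ also preserves (5), since
$$(\alpha+D)^{1/\kappa}-(r+D)^{1/\kappa}\le(\alpha^{1/\kappa}-r^{1/\kappa})^+ .$$
By (11), the objective falls by at most $C/\sqrt B$. This proves (7). □
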